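# Tractable Semifactual Explanations for Fixed GNNs: An Approximation Scheme, a Density Threshold and a Separation from Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation for a Graph Neural Network (GNN) is a graph that lies as far as possible from the input and keeps its predicted label. In the worst case, finding one is as hard as finding a counterfactual. We show that the two problems separate when every edge may be deleted and enough edges may be inserted. Throughout, the GNN is fixed and node features come from a finite set.

First, suppose that the features determine which pairs may be changed. Then every quantized GNN admits a polynomial-time approximation scheme for semifactuals that preserves the label exactly. Counterfactuals, for some quantized GNN, are NP-hard to approximate within $n^{2-\delta}$.

Second, suppose that the input and the explanation have bounded degree. Then every message-passing GNN admits an exact polynomial-time algorithm, provided that each node may be linked to a fraction $1/2+\gamma$ of each feature class. At $1/2-\gamma$, approximation within any factor is NP-hard for a one-layer GNN.

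Both algorithms use the GNN only as a black box. Their exponents are large, and the results are theoretical.

## 1 Introduction

A post-hoc explanation describes how a prediction responds to changes of the input. A counterfactual gives a smallest change that alters the prediction, and a semifactual gives a largest change that leaves it intact.

[Alfano et al.] recently defined semifactuals for GNNs, with a *perturbation set* listing the node pairs that may be changed. They asked how semifactuals compare with counterfactuals computationally, and proved that both decision problems are NP-complete. They then turned to a learned heuristic, which guarantees neither the label nor the distance of its output.

That analysis leaves open whether a guarantee is ever possible. It also treats all perturbation sets alike, although the motivating example of [Alfano et al.], rewiring a molecule, allows many insertions. Insertions might be expected to make the search harder. The following example suggests that they help, and that the limited expressive power of message passing is one reason.

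**Example 1.** Let $G$ consist of $n/3$ disjoint triangles, with $n$ a multiple of 60 and all features equal. Fix a set $I$ of $0.45n$ nodes, and allow every change except an insertion inside $I$.

Relabelling $G$ does not move it as far as possible. In any relabelled copy, at least $n/20$ triangles have two nodes in $I$, and each of them must reuse an edge of $G$.

However, the insertable pairs form a graph of minimum degree at least $n/2$. By Dirac's theorem [Dirac, 1952], this graph has a Hamilton cycle. No message-passing GNN distinguishes the cycle from $G$, and its distance $2n$ from $G$ is the largest possible for a graph of maximum degree two. □

**Contributions.** We assume that the GNN is fixed and that the feature set is finite. The algorithms also assume that all existing edges may be deleted.

- We give an approximation scheme for every quantized GNN, on graphs of any density, when the perturbation set is determined by the features (Theorem 1). The error is multiplicative and the label is exact.
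- For bounded-degree inputs and explanations, we give an exact algorithm for every GNN and every perturbation set of density at least $1/2+\gamma$ (Theorem 2). The constant $1/2$ is optimal (Theorem 3), and it depends on neither the depth nor the degree.
- In both settings, we show that counterfactuals remain hard for some GNN (Theorem 4). Thus the worst-case equivalence of the two kinds of explanation fails there, unless P = NP.
- We show that neither theorem survives undeletable edges, and that Theorem 1 fails without quantization, unless P = NP or EXP = NEXP respectively (Theorem 5).

## 2 Preliminaries

A graph $G=(V,E,x)$ is simple and undirected, has $n$ nodes, and has features $x:V\to F$ in a fixed finite set $F$. The *feature class* $V_a=x^{-1}(a)$ has $n_a$ nodes. Every graph $H$ compared with $G$ has the same nodes and features, and $d(G,H)=|E\,\triangle\,E(H)|$.

A GNN $\Phi$ with $L$ layers computes states
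$$h^0_v=x_v,\qquad h^i_v=f_i\big(h^{i-1}_v,\;z^{i-1}_v,\;N^{i-1}\big).$$
The vector $z^{i-1}_v$ counts the neighbours of $v$ in each state, and $N^{i-1}$ counts all nodes in each state. Layers may therefore use a global readout. The label $\ell_\Phi(G)$ is any function of $N^0,\dots,N^L$. We assume only that it can be computed from $G$ in polynomial time. The *type* of $v$ is $(h^0_v,\dots,h^L_v)$, so the histogram of types determines the label.

**Definition 1 (Quantized GNN).** A GNN is *quantized* if its states lie in a finite set and each layer satisfies the following condition. Whenever $f_i(q,z,N)=f_i(q,z',N)$ and $(z+z')/2$ is integral, $f_i(q,(z+z')/2,N)$ has the same value.

This covers networks that compute each aggregate exactly, round it monotonically in each coordinate to a finite set, and then apply any finite-valued update. To see this, store in the state the rounded aggregate and whether the node is isolated.

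- For a sum, a rounded value confines a linear form in $z$ to an interval.
- For a mean or for softmax attention, it confines a ratio of linear forms with positive denominator to an interval.
- For a maximum, the support of the midpoint is the union of the two supports, so the maximum is unchanged.

A rounded degree normalization, as in a GCN, can be computed in an extra layer. Rational sum networks with eventually constant activations are also covered. Their states are finite [Benedikt et al., 2024, Theorem 4.2], and clipping the pre-activation is a rounding of the above kind. Summation that depends on the order of the neighbours is not covered.

*Colour refinement* is the GNN with $f_i(q,z,N)=(q,z)$. On graphs of maximum degree at most $\Delta$ it has finitely many types. By induction on the layers, its histogram of types after $L$ rounds determines the label given by every $L$-layer GNN (cf. [Xu et al., 2019]).

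## 3 Semifactual Explanations and Perturbation Sets

Let $E^p$ be a set of node pairs. A graph $H$ is *admissible* if $E\,\triangle\,E(H)\subseteq E^p$. When $E\subseteq E^p$, this says that $E(H)\subseteq E^p$. The next definition follows [Alfano et al.], apart from the variants with a degree bound.

**Definition 2 (SG and CG).** Fix $\Phi$, and let $G$ and $E^p$ be the input. SG asks for an admissible $H$ with $\ell_\Phi(H)=\ell_\Phi(G)$ that maximizes $d(G,H)$. CG asks for an admissible $H$ with $\ell_\Phi(H)\ne\ell_\Phi(G)$ that minimizes $d(G,H)$. In $\mathrm{SG}_\Delta$ and $\mathrm{CG}_\Delta$, both $G$ and $H$ must have maximum degree at most $\Delta$.

We write OPT for the optimal distance. The *block* $B_{ab}$ is the set of pairs of distinct nodes with features $a$ and $b$. We ignore empty blocks, and write $d_B$ for the distance counted inside a block $B$.

**Definition 3 (Perturbation sets).** The set $E^p$ is *feature-defined* if it is a union of blocks. It is *$\alpha$-dense* if the following holds for all $a,b$ such that $B_{ab}$ meets $E^p$: each node of $V_a$ lies in at most $(1-\alpha)n_b$ pairs of $B_{ab}\setminus E^p$.

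The set of all pairs is feature-defined. So is the set of pairs touching a carbon atom, which [Alfano et al.] use for acetone and which contains all its bonds. Feature-defined sets are 1-dense. A dense set need have no symmetry, and the set in Example 1 is $0.55$-dense.

## 4 Computational Complexity

We first state the two positive results, which are proved in Section 5.

**Theorem 1.** Fix a quantized GNN and $\varepsilon\in(0,1)$. If $E^p$ is feature-defined and contains $E$, then a solution of SG with distance at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in deterministic polynomial time.

**Theorem 2.** Fix any GNN, an integer $\Delta\ge1$ and $\gamma>0$. If $E^p$ is $(1/2+\gamma)$-dense and contains $E$, then $\mathrm{SG}_\Delta$ can be solved exactly in deterministic polynomial time.

| Setting (always $E\subseteq E^p$) | Semifactual | Counterfactual |
|---|---|---|
| Quantized GNN, feature-defined $E^p$ | Approximation scheme [Thm. 1]; exact solution NP-hard [Thm. 4] | NP-hard within $n^{2-\delta}$ [Thm. 4] |
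| Degree $\le\Delta$, density $1/2+\gamma$ | Polynomial time [Thm. 2] | NP-hard [Thm. 4] |
| Degree $\le\Delta$, density $1/2-\gamma$ | NP-hard within any factor [Thm. 3] | NP-hard [Thm. 4] |

*Table 1: Upper bounds hold for every fixed GNN of the stated kind. Lower bounds hold for some fixed quantized GNN, with $\Delta=3$ in the last two rows.*

The rest of this section proves the lower bounds. Except in Theorem 5(b), each node evaluates a fixed list of linear inequalities in its neighbour counts. Storing their truth values in the state makes the GNN quantized.

We use RX3C, which is NP-complete [Gonzalez, 1985]. An instance has $m$ elements and $m$ triples, with each element in three triples. The question is whether some of the triples partition the elements.

**Theorem 3.** There is a one-layer quantized GNN such that, for every $\gamma\in(0,1/2)$, deciding whether $\mathrm{OPT}>0$ is NP-hard for $(1/2-\gamma)$-dense sets $E^p\supseteq E$. This holds for both SG and $\mathrm{SG}_3$.

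*Proof.* Given an RX3C instance, put $M=\lceil m/\gamma\rceil$ and take an edgeless graph with three feature classes:

- *element* nodes: the $m$ elements and two further sets $I_1,J_1$ of size $M$;
- *set* nodes: the $m$ triples and two further sets $I_2,J_2$ of size $M$;
- $m$ *counters*.

Let $E^p$ consist of the incidences of the instance and all pairs that meet $J_1$, $J_2$ or the counters. Since $(M+m)/(2M+m)\le1/2+\gamma$, the density condition holds.

Call a node *paired* if it has exactly one neighbour and that neighbour has its own feature. The GNN accepts a graph if it is edgeless or if all of the following hold:

1. The counters are isolated.
2. Each unpaired element node has exactly one neighbour, which is a set node.
3. Each unpaired set node has zero or three neighbours, all of them element nodes.
4. The unpaired element nodes, the unpaired set nodes and the counters are equally many.

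An exact cover, together with perfect matchings between $I_i$ and $J_i$, gives an accepted admissible graph of maximum degree three.

Conversely, take an accepted admissible graph with an edge. By 1–3, the partner of a paired node is paired. By 4, the paired nodes form $M$ disjoint edges in each of the first two classes. Each such edge meets $J_i$, so all of $J_1\cup J_2$ is paired. Every edge between unpaired nodes is therefore an incidence. By 2, the $m$ unpaired element nodes are the original elements, and by 2 and 3 their edges describe an exact cover. □

**Theorem 4.** Let all pairs be allowed.

(a) For some one-layer quantized GNN, $\mathrm{CG}_3$ and SG are NP-hard to solve exactly.

(b) For some quantized GNN and every $\delta>0$, CG is NP-hard to approximate within $n^{2-\delta}$.

*Proof.* (a) Call a graph a *cover graph* if each element node has exactly one neighbour, a set node, and each set node has zero or three neighbours, all element nodes. The GNN accepts cover graphs and graphs of minimum degree at least 8.

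Let $G_0$ be the incidence graph of an RX3C instance with $m\ge6$. It is cubic, has $3m$ edges and is rejected. A cover graph has $m$ edges, so its distance from $G_0$ is at least $2m$, with equality exactly when it is an exact cover of the instance. Every other accepted graph has distance at least $5m$. This proves the claim for $\mathrm{CG}_3$.

The complement $\bar G_0$ is accepted, and $d(\bar G_0,H)=\binom{2m}{2}-d(G_0,H)$. This proves the claim for SG.

(b) We reduce from not-all-equal satisfiability with three distinct, unnegated variables per clause [Lovász, 1973]. Let the formula have $\nu$ variables and $\mu\ge1$ clauses, and let $R$ be an integer chosen below. The graph $G$ has:

- one isolated *switch*;
- for each variable, one *hub*, $R$ *copies* and $R$ *checkers*, with the hub and the checkers adjacent to all these copies;
- for each clause, $R$ *clause nodes* adjacent to all copies of its variables.

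These five roles are the features. The GNN declares a hub *on* if it has a switch neighbour. It declares a copy *true* if it has a neighbour that is on, and *false* otherwise. A checker is satisfied unless it has both a true and a false neighbour. A clause node with $t$ true and $f$ false neighbours is satisfied if $2t\ge f$ and $2f\ge t$. The GNN accepts if all checkers and clause nodes are satisfied. It rejects $G$ and accepts the edgeless graph.

If the formula is satisfiable, linking the switch to the hubs of the true variables gives $\mathrm{OPT}\le\nu$.

Suppose that it is unsatisfiable, and let $H$ be accepted. If some variable has at least $R/10$ copies of each value in $H$, then each of its checkers has lost at least $R/10$ edges to copies. Otherwise, assign each variable its majority value. Some clause is then constant, say false, and fewer than $0.3R$ of its $3R$ copies are true. If one of its clause nodes gained $g$ and lost $l$ edges to copies, then $2(0.3R+g)\ge2.7R-l$, so $g+l\ge R$. In both cases $d(G,H)\ge R^2/10$.

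Finally, $n\le4(\nu+\mu)R$. Taking $R$ to be a large enough fixed power of $\nu+\mu$ gives $R^2/(10\nu)>n^{2-\delta}$. □

Distances are integers below $n^2$, so part (a) also rules out a scheme that runs in time polynomial in $1/\varepsilon$, unless P = NP.

**Theorem 5.** (a) If the condition $E\subseteq E^p$ is dropped, deciding whether $\mathrm{OPT}>0$ is NP-hard for some quantized GNN and feature-defined $E^p$. This holds for both SG and $\mathrm{SG}_5$.

(b) There is a ReLU GNN with sum aggregation, global readout and exact integer arithmetic for which the following holds. Unless EXP = NEXP, no polynomial-time algorithm decides whether $\mathrm{OPT}>0$ in SG with all pairs allowed.

*Proof.* (a) Three-colourability is NP-complete on graphs of maximum degree four [Garey et al., 1976]. To such a graph with $m$ vertices, add $m$ isolated *palette* nodes of each of three new features. Allow exactly the pairs formed by a vertex and a palette node. The GNN accepts in two cases: all palette nodes are isolated, or every vertex has exactly one palette neighbour and adjacent vertices have palette neighbours with different features. Then $\mathrm{OPT}>0$ exactly when the graph is three-colourable, and a colouring gives a solution of maximum degree at most five.

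(b) There is a fixed set of tiles $1,\dots,q$, with horizontal and vertical constraints, for which the following problem is NEXP-complete [Gottesman and Irani, 2009, Theorem 2.2]. Given $r$ in binary, decide whether the $r\times r$ grid has a tiling with tile 1 in its four corners.

Take an edgeless graph with one *site* for each grid position, whose feature is the position modulo 3. For each $c\in\mathbb Z_3^2$, add *pools* $X_c,Y_c,Z_c$ of $r$, $r$ and $q$ nodes, each pool with its own feature. Let $X_c(v)$ be the number of neighbours of $v$ in $X_c$, and put $X(v)=\sum_cX_c(v)$. Define $Y(v)$ and $Z(v)$ in the same way.

The GNN accepts if the graph is edgeless or all of the following hold:

1. No two pool nodes are adjacent. A site with feature $c$ has pool neighbours only in $X_c,Y_c,Z_c$, and at least one in each.
2. Some site has $X=Y=1$, and every site with $X,Y\in\{1,r\}$ has $Z=1$.
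3. A site with feature $c$ and $X<r$ has exactly one site neighbour with feature $c+(1,0)$. That neighbour has coordinates $(X+1,Y)$ and a horizontally compatible tile $Z$. The corresponding vertical condition also holds.

Under condition 1, a site reads the coordinates and tile of that neighbour by summing $X_{c'},Y_{c'},Z_{c'}$ over its neighbours, where $c'=c+(1,0)$. It reads $r$ from the global readout. So every test is a Boolean combination of integer linear inequalities. ReLU layers evaluate these exactly, because $\mathbf 1[y\ge1]=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$ for integer $y$.

A tiling gives an accepted graph with edges. Conversely, conditions 1–3 force all $r^2$ coordinate pairs to occur. Each then occurs exactly once, so the values $Z$ form a tiling. The graph has $O(r^2)$ nodes, which proves the claim. □

## 5 Computation

Both algorithms list polynomially many admissible graphs without consulting the network. They then evaluate $\Phi$ on the list, to which $G$ is added, and return the farthest graph with the correct label. Throughout this section $E\subseteq E^p$.

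### 5.1 Plans

Let $T$ be a finite set of types and put $k=|T|$. A *plan* $(\tau,p)$ gives each node $v$ a type $\tau(v)$ with feature $x_v$ and a *profile* $p(v)\in\mathbb N^T$. A graph *realizes* the plan if every $v$ has exactly $p_s(v)$ neighbours $u$ with $\tau(u)=s$, for all $s$.

A plan is *consistent* if each node passes the following test at each layer $i$. Applying $f_i$ to component $i-1$ of $\tau(v)$, with the counts obtained from $p(v)$ and from the histogram of $\tau$, gives component $i$ of $\tau(v)$. The actual types and neighbour counts of a graph form a consistent plan, which we call *its* plan. By induction on the layers, every realization of a consistent plan has actual types $\tau$.

A feature-preserving permutation $\pi$ moves a plan or a graph by giving $\pi(v)$ the role of $v$. This preserves consistency and the histogram of types.

The *cell* $K_{st}$ is the set of pairs of distinct nodes with types $s$ and $t$. It is a complete bipartite graph if $s\neq t$ and a complete graph if $s=t$. A realization is an independent choice, in each cell, of a subgraph with prescribed degrees.

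Let $W_{uv}$ be $-1$ on $E$, $+1$ on the other pairs and $0$ on the diagonal. Then
$$d_B(G,H)=|E\cap B|+\sum_{e\in E(H)\cap B}W_e .$$
So a farthest admissible realization, if one exists, is found in polynomial time by solving a maximum-weight factor problem in each cell [Schrijver, 2003, Chapter 33]. It is farthest in every cell separately.

### 5.2 The approximation scheme

Let $K$ be a cell with sides $S,S'$, where $S=S'$ in the complete case. For a degree vector $g$ and weights $w\in\{\pm1\}^K$, define
$$\mathrm{LP}(g,w)=\max\Big\{\sum_{e\in K}w_ey_e\;:\;y\in[0,1]^K,\ \ \sum_{e\ni v}y_e=g_v\text{ for all }v\Big\}.$$
This value is concave in $g$. The first lemma is the odd-cycle argument of [Fulkerson et al., 1965].

**Lemma 1.** Suppose that $g$ is integral, that the program is feasible, and that $\sum_v g_v$ is even. Then there is an integral solution of value $\mathrm{LP}(g,w)$ in the bipartite case, and of value at least $\mathrm{LP}(g,w)-|S|$ in the complete case.

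*Proof.* The bipartite case follows from total unimodularity. In the complete case, take an optimal vertex $y$ of the polytope. No node meets exactly one fractional edge, and the incidence vectors of the fractional edges are linearly independent. Hence these edges form disjoint odd cycles, on which $y=1/2$. Since $\sum_e y_e$ is an integer, the number of cycles is even.

Pair up the cycles. For each pair, choose an edge between its two cycles and flip the value of that edge, which is 0 or 1. Round each cycle alternately, giving the same value to its two edges at the chosen endpoint, so that the flip is compensated. All degrees are preserved, and $y$ changes by at most $|S|/2+|S|/6$ in $\ell_1$-norm. □

The next lemma says that the optimum depends only on the coarse structure of the weights, uniformly over all degree constraints.

**Lemma 2.** Let $\delta\in(0,1]$ and $M\ge|S||S'|$. Suppose that $\big|\sum_{X\times Y}(w-w')\big|\le\delta M$ for all $X\subseteq S$ and $Y\subseteq S'$, with diagonal entries read as zero. Then, for every feasible $g$,
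$$|\mathrm{LP}(g,w)-\mathrm{LP}(g,w')|\le4\sqrt\delta\,M .$$

*Proof.* By duality,
$$\mathrm{LP}(g,w)=\min_\lambda\Big(\sum_v\lambda_vg_v+\sum_{uv\in K}(w_{uv}-\lambda_u-\lambda_v)_+\Big).$$
It suffices to compare the two objectives at each $\lambda$. For $\omega,\omega'\in\{\pm1\}$ and real $\sigma$,
$$(\omega-\sigma)_+-(\omega'-\sigma)_+=(\omega-\omega')\cdot\tfrac12\int_{-1}^1\mathbf 1[\sigma<r]\,dr .$$
So it suffices to bound the sum of $w-w'$ over each set $\{(u,v)\in S\times S':\lambda_u+\lambda_v<r\}$.

Sort the rows by $\lambda_u$. The set then meets each column in an initial segment. Split the rows into $m=\lceil\delta^{-1/2}\rceil$ consecutive groups of size at most $\lceil|S|/m\rceil$. In each group, keep only the columns that lie entirely in the set.

This leaves at most $m$ rectangles, which contribute at most $m\delta M\le2\sqrt\delta M$. Each column loses at most $|S|/m$ entries, so the discarded entries contribute at most $2|S||S'|/m\le2\sqrt\delta M$. In the complete case, the sum over $K$ is half the sum over $S\times S$. □

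We use the weak regularity lemma in the following form [Frieze and Kannan, 1999; Alon and Naor, 2006]. Fix $\xi>0$, and let a matrix with entries in $[-1,1]$ be given. In deterministic polynomial time one can find a sum of $O(\xi^{-2})$ matrices, each constant on a rectangle and zero elsewhere, that approximates it. The total error on any rectangle is at most $\xi$ times the number of entries of the matrix.

**Lemma 3.** For each $\delta\in(0,1)$ there is $\rho=\rho(\delta)\in(0,\delta]$, depending also on $|F|$, such that one can compute in polynomial time a partition $\mathcal P$ refining the feature classes with these properties:

1. Each part inside $V_a$ has at least $\rho n_a$ nodes.
2. Each class with $n_a\le1/\delta$ is split into singletons.
3. If $\pi$ maps each part to itself, then for all $X\subseteq V_a$ and $Y\subseteq V_b$,
$$\Big|\sum_{(u,v)\in X\times Y}\big(W_{uv}-W_{\pi(u)\pi(v)}\big)\Big|\le\delta n_an_b .$$

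*Proof.* Approximate each $V_a\times V_b$ submatrix of $W$ with $\xi=\delta/10$. The sides of all the rectangles generate a partition $\mathcal P_0$ with at most $R=R(\delta,|F|)$ parts per class. A permutation that preserves the parts of $\mathcal P_0$ fixes the approximations, so it satisfies property 3 with bound $2\xi n_an_b$.

Put $\rho=\xi/R$. In each $V_a$, merge all parts smaller than $\rho n_a$ into a largest part. These small parts contain at most $\xi n_a$ nodes in total. A permutation preserving the new parts therefore agrees with one preserving the old parts outside at most $2\xi n_a$ nodes of each $V_a$. This affects at most $4\xi n_an_b$ entries, each by at most 2, so the bound becomes $10\xi n_an_b$.

Finally, split the classes with $n_a\le1/\delta$ into singletons. This preserves properties 1 and 3. □

**Choosing a scale.** Lemma 2 gives an error proportional to the size of a block. This is too large where $G$ is almost empty or almost complete, so we treat those blocks separately. Put
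$$\theta_B=\min\big(|E\cap B|,\,|B\setminus E|\big)/|B|,$$
and define a decreasing sequence by
$$\eta_0=1,\qquad\delta_j=\Big(\frac{\varepsilon\eta_j}{40k^2}\Big)^2,\qquad\eta_{j+1}=\frac{\varepsilon\,\rho(\delta_j)^2}{16}.$$
There are at most $|F|^2$ blocks, so for some $j\le|F|^2$ no $\theta_B$ lies in $(\eta_{j+1},\eta_j)$. Fix such a $j$, and write $\eta=\eta_j$, $\delta=\delta_j$ and $\rho=\rho(\delta)$. A block is *heavy* if $\theta_B\ge\eta$. Otherwise it is *light*, and then $\theta_B\le\varepsilon\rho^2/16$.

A *table* specifies, for each part of $\mathcal P$, the multiset of values $(\tau(v),p(v))$ on that part. We allow at most $k2^k$ distinct values per part, with profile entries at most $n$. There are at most $|F|/\rho$ parts, so there are polynomially many tables.

**Algorithm 1**

**Input:** $G$, a feature-defined $E^p\supseteq E$, the set $T$, and $\varepsilon$.
**Output:** a list of admissible graphs.

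1. Choose the scale and compute $\mathcal P$ by Lemma 3.
2. For each table:
   - Take any plan with this table and compute an admissible realization $H_0$. Skip the table if there is none.
   - Find a part-preserving $\pi$ for which $\sum_{B\text{ light}}d_B(G,\pi H_0)$ is at least its average over all such permutations.
   - List a farthest admissible realization of the plan moved by $\pi$.

The permutation is found by the method of conditional expectations. When some images of $\pi$ have been fixed, the expected distance is a sum over node pairs of explicit probabilities. So the algorithm runs in polynomial time.

Theorem 1 follows by applying the next proposition to an optimal semifactual.

**Proposition 1.** Let $\Phi$ be quantized, with types in $T$. For every admissible $H^*$, the list contains a graph $H$ with the same histogram of types and with $d(G,H)\ge(1-\varepsilon)\,d(G,H^*)$.

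*Proof.* We may assume that $H^*$ is farthest among the admissible graphs with its histogram. Put $D=d(G,H^*)$.

*Step 1: a lower bound on $D$.* Move $H^*$ by a uniformly random feature-preserving permutation. The result is admissible and has the same histogram. Each pair of a block $B$ is sent to a uniformly random pair of $B$, where it disagrees with $G$ with probability at least $\theta_B$. Hence
$$D\ge\eta\sum_{B\text{ heavy}}|B|.\tag{1}$$

*Step 2: reducing to a table.* Let $(\tau,p^*)$ be the plan of $H^*$. Suppose that two nodes have the same part and type, and that their profiles are distinct but congruent modulo 2. Replace both profiles by their average, and repeat as long as possible. Each step lowers $\sum_v\|p(v)\|_2^2$, so the process ends with a plan $(\tau,p)$.

This plan has at most $2^k$ profiles per part and type, so it has one of the listed tables. It is consistent by Definition 1, since $\tau$ is unchanged and the counts at each layer are linear in the profile.

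Each step averages the current plan with its image under a transposition. Therefore
$$p=\sum_\sigma c_\sigma\,\sigma p^*\tag{2}$$
is a convex combination, over permutations $\sigma$ that preserve parts and types. The same combination of the graphs $\sigma H^*$ is a fractional realization, and the degree sum of each cell is unchanged. By Lemma 1, the plan has a realization. Every realization has as many edges as $H^*$ in each block, and so is admissible.

Consider the iteration for this table. The listed graph $H$ is a farthest realization of $\psi(\tau,p)$ for some part-preserving $\psi$. In particular, it has the required histogram.

*Step 3: heavy blocks.* Fix a cell inside a heavy block $B=B_{ab}$. For each $\sigma$ in (2), the plan $\psi\sigma(\tau,p^*)$ has types $\psi\tau$. Its program on this cell is the program of $(\tau,p^*)$ with the weights $W_{\psi\sigma(u)\,\psi\sigma(v)}$. By Lemmas 2 and 3, its value is at least the weight of $H^*$ in the corresponding cell, minus $4\sqrt\delta\,n_an_b$. By (2) and concavity, the same bound holds for $\psi(\tau,p)$.

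Passing to an integral solution costs nothing in a bipartite cell. A complete cell has $a=b$, and there are two cases.

- If $n_a>1/\delta$, Lemma 1 costs at most $n_a\le\sqrt\delta\,n_a^2$.
- If $n_a\le1/\delta$, all parts in $V_a$ are singletons. Neither averaging nor $\psi$ changes the plan on $V_a$, so $H^*$ itself realizes the cell and nothing is lost.

There are at most $k^2$ cells, and $n_an_b\le4|B|$. Thus
$$d_B(G,H)\ge d_B(G,H^*)-20k^2\sqrt\delta\,|B|=d_B(G,H^*)-\tfrac\varepsilon2\,\eta|B| .$$
By (1), the total loss in heavy blocks is at most $\varepsilon D/2$.

*Step 4: light blocks.* Let $B=B_{ab}$ be light. Complementing $G$, $H_0$ and $H^*$ inside $B$ preserves their distances. So we may assume that $|E\cap B|\le\varepsilon\rho^2|B|/16$.

A random part-preserving $\pi$ sends an edge of $H_0$ in $B$ to a uniformly random pair between two given parts, or inside one given part. There are at least $\rho^2n_an_b/4\ge\rho^2|B|/4$ such pairs. So the edge lands on $E$ with probability at most $\varepsilon/4$. Since $H_0$ and $H^*$ have equally many edges in $B$,
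$$\mathbb E\,d_B(G,\pi H_0)\ge|E\cap B|+\big(1-\tfrac\varepsilon2\big)|E(H^*)\cap B|\ge\big(1-\tfrac\varepsilon2\big)\,d_B(G,H^*).$$
The chosen $\pi$ attains the sum of these bounds over the light blocks. In every cell, $H$ is at least as far from $G$ as $\pi H_0$. So the light blocks also lose at most $\varepsilon D/2$. □

Some real-valued networks are covered too, if the comparison is made with solutions that have a margin.

**Corollary 1.** Fix $\varepsilon,\mu>0$ and a GNN with continuous update and scoring functions, and with mean or max aggregation and pooling. Let $E^p\supseteq E$ be feature-defined. In polynomial time one can find a solution of SG at distance at least $(1-\varepsilon)D_\mu$. Here $D_\mu$ is the largest distance of an admissible graph on which the label of $G$ wins by a score margin of at least $\mu$, or zero if there is none.

*Proof.* The states lie in compact sets, and mean and max are 1-Lipschitz in the supremum norm. By uniform continuity, rounding the aggregates to a fine enough grid gives a quantized GNN whose scores are within $\mu/5$ of the original scores on all graphs. Apply Proposition 1 to this GNN and to a graph attaining $D_\mu$. In the original network, the listed graph has margin at least $\mu-4\mu/5>0$. □

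### 5.3 The exact algorithm

Now let $T$ be the set of types of $L$-round colour refinement on graphs of maximum degree at most $\Delta$. Consider only profiles whose entries sum to at most $\Delta$. A plan then takes a bounded number of values.

**Proposition 2.** Under the assumptions of Theorem 2, there is a constant $C=C(\Delta,L,|F|,\gamma)$ with the following property. One can list in polynomial time admissible graphs of maximum degree at most $\Delta$ such that, for every admissible $H$ of maximum degree at most $\Delta$, some listed $H'$ has the same histogram of types, has $|E(H')|=|E(H)|$, and satisfies
$$|E(H')\cap E|\le\min\big(C,\;|E(H)\cap E|\big).$$

Since $d(G,H')=|E|+|E(H')|-2|E(H')\cap E|$, we get $d(G,H')\ge d(G,H)$. Theorem 2 follows by taking $H$ to be optimal.

*Proof.* We may assume that $\gamma<1/2$. Let $(\tau,p)$ be the plan of $H$.

*Step 1: rare and common cells.* Choose constants $1=R_0<R_1<\dots<R_{k^2+1}$, each large enough in terms of its predecessor, $k$, $\Delta$ and $\gamma$ for the inequalities below. There are at most $k^2$ cells. So for some $j$, every cell contains either fewer than $R_j$ edges of $H$ or at least $R_{j+1}$. Call these cells *rare* and *common*, respectively.

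Let $Z$ be the set of edges of $H$ in rare cells, and let $S$ be the set of their endpoints. Then $|Z|\le C:=k^2R_{k^2}$ and $|S|\le2k^2R_j$.

*Step 2: placing the nodes.* Call a pair *bad* if it lies in $E$ or outside $E^p$. Let $\pi$ fix $S$ pointwise and permute each $V_a\setminus S$ uniformly at random.

Fix an ordered pair $(s,t)$ whose cell is common. Let $m=\sum_{\tau(v)=t}p_s(v)$ be the number of ordered edges of $H$ from type $s$ to type $t$. Then $m\ge R_{j+1}$, and $(t,s)$ has the same value of $m$. For a node $u$ of type $s$ with $p_t(u)>0$, define its *load* by
$$\Lambda_t(u)=\sum\big\{p_s(v):\ \tau(v)=t,\ v\ne u,\ \pi(u)\pi(v)\text{ is bad}\big\}.$$
Call this an *overload* if $\Lambda_t(u)>(1/2-\gamma/2)m$.

Let $b$ be the feature of $t$, so that $n_b\ge m/\Delta$. The block containing the cell meets $E^p$, because $H$ has edges in it. Condition on $\pi(u)$. The nodes of $V_b\setminus(S\cup\{u\})$ are placed uniformly on the remaining positions. The fraction of these positions that form a bad pair with $\pi(u)$ is at most
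$$\frac{(1/2-\gamma)n_b+\Delta}{n_b-|S|-1}\le\frac12-\frac{3\gamma}4 .$$

The nodes of $S$ contribute at most $\Delta|S|\le\gamma m/8$ to the load. The rest of the load is the sum of a sample, drawn without replacement, of numbers in $[0,\Delta]$. Its mean is at most $(1/2-3\gamma/4)m$. Chernoff bounds apply to such samples [Hoeffding, 1963, Theorem 4]. Hence it exceeds its mean by $\gamma m/8$ with probability at most $\exp(-\gamma^2m/(200\Delta))$.

There are at most $m$ nodes $u$ for each $(s,t)$. So the expected number of overloads is at most
$$k^2\max_{m\ge R_{j+1}}m\,e^{-\gamma^2m/(200\Delta)}<1 .$$

A permutation without overloads can be found by conditional expectations. Indeed, fix some images of $\pi$, including $\pi(u)$. The numbers of remaining nodes of each weight $1,\dots,\Delta$ that land on bad positions have a multivariate hypergeometric law, with polynomially many outcomes. So the conditional probability of each overload can be computed exactly in polynomial time.

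*Step 3: removing bad edges.* Fix $\pi$ without overloads, and start from the realization $\pi H$ of the moved plan. Its edges in rare cells are exactly $Z$.

Suppose that a common cell contains a bad edge $uv$, with $u$ of type $s$ and $v$ of type $t$ in the moved plan. Consider the $m$ ordered edges $(u',v')$ from type $s$ to type $t$, and discard the following:

- those with $uv'$ bad, at most $(1/2-\gamma/2)m$;
- those with $u'v$ bad, at most $(1/2-\gamma/2)m$;
- those with $v'$ equal or adjacent to $u$, or with $u'$ equal or adjacent to $v$, at most $2\Delta(\Delta+1)$.

Since $\gamma m>2\Delta(\Delta+1)$, some edge $(u',v')$ remains, and the four nodes are distinct. Replace $uv$ and $u'v'$ by $uv'$ and $u'v$. The graph stays simple, realizes the same plan and has fewer bad edges. Loads depend only on the moved plan, so this step can be repeated.

We end with an admissible realization whose edges in $E$ are exactly $Z\cap E$. All realizations have $|E(H)|$ edges, so a farthest admissible one shares at most $|Z\cap E|$ edges with $G$.

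*Step 4: the list.* Enumerate $j$, the set $S$, the plan on $S$, and the multiset of plan values on each $V_a\setminus S$. There are polynomially many choices. For each, arrange the values arbitrarily outside $S$, read off the common cells from the plan, and run the procedure of Step 2. List a farthest admissible realization of the result, if there is one. For the choice that agrees with $H$, Steps 2 and 3 show that the listed graph is as required. □

Taking $H=G$ in the proof gives a consequence for the way semifactuals are evaluated.

**Corollary 2.** Under the assumptions of Theorem 2, one can compute in polynomial time an admissible graph with $|E|$ edges that shares at most $C$ edges with $G$ and has the label of $G$ under *every* $L$-layer GNN.

In this setting, a method can keep the label and reach distance $2|E|-2C$ without seeing the network. A large distance alone is therefore no evidence that an explanation reflects what the network has learned.

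**Node classification.** Both theorems extend to the label of a target node. Give the target a feature of its own, so that the histogram records its state. A feature-defined set remains feature-defined. The proof of Proposition 2 uses density only between classes larger than a constant of our choice, and there the removal of one node is absorbed by halving $\gamma$.

## 6 Related Work

**Complexity of explanations.** The problems SG and CG and their worst-case hardness are from [Alfano et al.]. Hardness of node counterfactuals was shown in [Verma et al., 2024]. Semifactuals for vector inputs are studied in [Alfano et al., 2025], and [Artelt et al., 2025] survey the area and prove inapproximability results.

The closest positive result is that of [Sandrock et al., 2026]. They prove that factual and counterfactual queries are hard for fixed GNNs, and tractable on graphs of bounded treewidth when aggregation and readout count only up to a constant. Their perturbations delete edges and change attributes. Our algorithms allow insertions, assume nothing about treewidth, and permit unbounded counting. To our knowledge, they are the first polynomial-time algorithms with optimality guarantees for GNN semifactuals. Integer programming has been used to find graphs with a prescribed prediction [Akutsu and Nagamochi, 2020; Zhang et al., 2023].

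**Approximation schemes.** Schemes for dense problems [Arora et al., 1999; Frieze and Kannan, 1999] and for edge deletion [Alon et al., 2009] have additive error $\varepsilon n^2$. Theorem 1 must also satisfy a constraint at every node exactly, and it must handle optima far below $n^2$. The averaging of vectors of equal parity in Proposition 1 is the device of [Eisenbrand and Shmonin, 2006]. Here it serves a second purpose: equation (2), together with Lemma 2, shows that averaging inside the parts of a weakly regular partition loses little distance.

**Packing and minimum degree.** When all pairs are allowed, Corollary 2 is close to the packing theorem of [Sauer and Spencer, 1978]. Example 1 shows that packing an isomorphic copy is not enough near density $1/2$. Degree-preserving switches are classical, and padding a hard instance to just below Dirac's bound goes back to [Dahlhaus et al., 1993]. The use of degrees to store numbers in Theorem 5(b) is in the spirit of the undecidability results of [Benedikt et al., 2024].

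## 7 Conclusions

For fixed GNNs over finitely many features, semifactuals can be easier than counterfactuals once all edges may be deleted. Quantized networks admit an approximation scheme under feature-defined perturbations. At bounded degree, the problem passes from inapproximable to exactly solvable as the density of the perturbation set crosses $1/2$.

The exponents of both algorithms grow very quickly with the network, and we make no claim of practical efficiency. The algorithms do not cover factual explanations, where $E^p=E$, or the sparse perturbation sets used in the experiments of [Alfano et al.]. As in their definition, an explanation need not be connected. It remains open whether Theorem 2 holds for connected explanations, and what happens at density exactly $1/2$.
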